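# Sequential Calibration Beyond Elicitability: Polynomial Rates for Concave Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster is calibrated for a statistical property if, on the rounds in which it announces $p$, the pooled distribution has property value close to $p$. Known polynomial rates require the property to be elicitable, alone or jointly with finitely many other statistics, and they deteriorate as the number of statistics grows. For the Gini deviation and general spectral risk measures, the available approach is to calibrate the entire distribution, which takes $\exp(\mathrm{poly}(1/\varepsilon))$ rounds for average error $\varepsilon$. This paper shows that polynomially many rounds suffice. Against an adaptive adversary, (i) every Lipschitz property that is concave under mixing can be calibrated with cumulative error $O(T^{4/5})$, whatever its elicitation complexity; (ii) the error is $\tilde O(T^{3/4})$ for smooth concave distortion riskmetrics and $O(T^{6/7})$ for Lipschitz quasi-concave properties; and (iii) multicalibration behaves differently: a concave Lipschitz distortion riskmetric admits a polynomial rate if and only if its distortion function is piecewise linear.

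## 1 BACKGROUND & OVERVIEW

The classical goal of sequential calibration is to predict the *mean* of an outcome so that every announced value is correct on average (Foster and Vohra, 1998). Many forecasts concern risk or dispersion instead. A bank reports a risk measure of tomorrow's loss, and a classifier reports the uncertainty of its next label. Such reports can be tested in the same way: collect the rounds with a given report, and evaluate the property on the pooled distribution.

A standard family of such properties is that of *distortion riskmetrics* (Wang et al., 2020). For $h:[0,1]\to[0,1]$ with $h(0)=0$ and a law on $[0,1]$ with distribution function $F$, let
$$\Gamma_h(F)\triangleq\int_0^1 h\big(1-F(x)\big)\,\mathrm dx .$$
What is known about calibrating a property depends on whether it is *elicitable*, i.e., whether it minimizes an expected loss.

- **Elicitable properties.** Means, quantiles, and other regular elicitable properties can be calibrated and multicalibrated at polynomial rates (Gupta et al., 2022; Noarov and Roth, 2023; Hu et al., 2025). Among distortion risk measures, essentially only means and quantiles are elicitable (Wang and Ziegel, 2015).
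- **Non-elicitable properties.** For these, even the predictor that reports the true conditional value can be miscalibrated (Jung et al., 2021; Noarov and Roth, 2023). The established remedy is to calibrate the property jointly with auxiliary statistics. The dimension required is its *elicitation complexity* (Frongillo and Kash, 2021), and this dimension enters the exponent of the rate.

**The open case.** A combination of $r$ conditional values-at-risk (CVaRs) is elicitable jointly with $r$ quantiles (Fissler and Ziegel, 2016). Joint calibration then gives error $\tilde O(T^{1-1/(r+3)})$. The Gini deviation, with $h(u)=u(1-u)$, depends on all quantiles, so this remedy amounts to calibrating the whole distribution.

High-dimensional methods can do that in $\exp(\mathrm{poly}(1/\varepsilon))$ rounds (Peng, 2025; Fishelson et al., 2025; Fishelson and Mohri, 2026). The exponential cost is unavoidable for distributional forecasts (Fishelson et al., 2025). Neither this lower bound nor the failure of the truthful predictor settles the question for a scalar forecast: *can a property be calibrated at a polynomial rate without a bound on its elicitation complexity?*

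**Contributions.** We answer this question affirmatively for all Lipschitz properties that are quasi-concave or quasi-convex. We (i) reduce calibration of a Bayes risk to ordinary external regret; (ii) derive rates whose exponents depend on neither the elicitation complexity nor the number of outcomes; and (iii) determine exactly which concave Lipschitz distortion riskmetrics can be *multi*calibrated at a polynomial rate. Table 1 lists examples.

**Table 1.** Cumulative errors. The third column is the bound obtained through joint or full-distribution calibration. The last two columns are proved in this paper.

| Riskmetric | $h(u)$ | Earlier approach | Calibration | Multicalibration |
|---|---|---|---|---|
| Combination of $r$ CVaRs | $r$ knots | $\tilde O(T^{1-\frac1{r+3}})$ | $O(T^{4/5})$ | $\tilde O(T^{1-\frac1{r+3}})$ |
| Other spectral risk measures with bounded spectrum | concave, Lipschitz | $T/\mathrm{polylog}\,T$ | $O(T^{4/5})$ | $T^{1-o(1)}$ |
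| Dual power, $s\ge2$ | $1-(1-u)^s$ | $T/\mathrm{polylog}\,T$ | $\tilde O(T^{3/4})$ | $T^{1-o(1)}$ |
| Gini deviation | $u(1-u)$ | $T/\mathrm{polylog}\,T$ | $\tilde O(T^{3/4})$ | $\Omega(T/\log^3T)$ |
| Right-tail deviation | $\sqrt u-u$ | $T/\mathrm{polylog}\,T$ | $O(T^{9/10})$ | not treated |

**Key observation.** A Lipschitz concave property is a Bayes risk, i.e., the smallest expected loss over a set of actions. Losses provide two kinds of evidence about it.

- If a *fixed* action has average loss at most $v$ on some rounds, their risk is at most $v$. This applies to short stretches, during which a learner's action is frozen.
- If a *no-regret learner* has average loss at least $v$, the risk is at least about $v$. This applies to long stretches.

We arrange for both to hold, at adjacent thresholds, on the same stream of rounds. As more rounds are mixed in, the risk of the pool moves in small steps from below the target to the target. The forecaster retires the forecast value at that moment. It never has to predict the optimal action.

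**Technical challenge.** Each threshold needs its own learner, and a change of action at one threshold invalidates the evidence at its neighbor. Tree-based methods handle such dependence by restarting all lower levels, so their costs multiply (Dagan et al., 2024; Peng and Rubinstein, 2024). Here, a change of action leads to the retirement of at most one forecast value and triggers no additional change of action. The costs therefore add.

**Organization.** Section 2 gives the model, Section 3 the forecaster, and Section 4 the guarantees. All proofs appear in the appendices.

## 2 PROPERTY CALIBRATION FRAMEWORK

**Forecasting model.** A property $\Gamma$ maps probability laws on an outcome space $\mathcal Y$ to $[0,1]$. The horizon $T\ge2$ is known. In round $t$, nature chooses a law $F_t$, knowing the past and the forecaster's strategy. The forecast $p_t\in[0,1]$ and the outcome $y_t\sim F_t$ are then drawn independently, given the past and $F_t$. The forecaster observes only $y_t$. All strategies are assumed measurable.

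**Calibration error.** For nonempty $S\subseteq[T]$, define the pooled law and its empirical counterpart by
$$\bar F_S\triangleq\frac1{|S|}\sum_{t\in S}F_t,\qquad \hat F_S\triangleq\frac1{|S|}\sum_{t\in S}\delta_{y_t}.$$
Let $S_p\triangleq\{t:p_t=p\}$. Summing over the values that are used, we set
$$\mathrm{Cal}\triangleq\sum_p|S_p|\,\big|\Gamma(\bar F_{S_p})-p\big|,\qquad \widehat{\mathrm{Cal}}\triangleq\sum_p|S_p|\,\big|\Gamma(\hat F_{S_p})-p\big| .$$
For the mean, $\widehat{\mathrm{Cal}}$ is the usual calibration error. For a deviation measure, $\widehat{\mathrm{Cal}}$ alone is too weak: a single observation has no dispersion, so $T$ distinct tiny forecasts would pass. That device fails for $\mathrm{Cal}$. Our main theorem bounds both errors and uses $O(T^{3/5})$ distinct forecasts.

**Effect of mixing.** If $h$ is concave, applying its concavity under the integral shows that $\Gamma_h$ is concave in the mixing weights. The gain from mixing can be strict (Wang et al., 2020; Tatlı et al., 2025). For the Gini deviation, $\Gamma_h(\delta_0)=\Gamma_h(\delta_1)=0$, while the equal mixture has value $1/4$. Thus two sets of rounds that are each perfectly calibrated at $p$ can be badly miscalibrated when pooled.

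**Assumptions.** Concavity always refers to mixtures of laws. A property is *quasi-concave* if every set $\{F:\Gamma(F)\ge v\}$ is convex. A continuous elicitable property is both quasi-concave and quasi-convex. We need only one of the two.

**Definition 1 (Lipschitz property).** Let $L\ge1$. A property $\Gamma$ is $L$-Lipschitz if there is a map $\varphi$ from $\mathcal Y$ to the unit ball of a separable Hilbert space such that, with $z(F)\triangleq\mathbb E_{y\sim F}\varphi(y)$,
$$|\Gamma(F)-\Gamma(F')|\le L\,\|z(F)-z(F')\|\qquad\text{for all }F,F'.$$

For $\mathcal Y=[0,1]$, take $\varphi(y)=\mathbf 1\{y>\cdot\}\in L^2[0,1]$, so that $z(F)=1-F$. The $L^1$ norm is at most the $L^2$ norm, so Definition 1 covers every property that is Lipschitz in the $1$-Wasserstein distance. In particular, $\Gamma_h$ is $L$-Lipschitz when $h$ is.

## 3 MIXTURE-BASED FORECASTER

**Overview.** Fix integers $m,b\ge1$ and thresholds $v_k\triangleq k/m$. The *Mix-and-Cut* forecaster has two routines.

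- **Select a level.** Each round is assigned to a level $k\in\{0,\dots,m-1\}$, which represents the interval $[v_k,v_{k+1})$.
- **Cut the stream.** The rounds of each level are divided into consecutive *segments*. Every segment has its own forecast value in that interval.

### 3.1 Threshold Losses

For a function $g(a,y)$, write $g(a,F)\triangleq\mathbb E_{y\sim F}\,g(a,y)$. Let $R:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. A *learner for $g$ with regret $R$* is a deterministic rule that chooses $a_j$ from finitely supported laws $\mu_1,\dots,\mu_{j-1}$ and guarantees
$$\sum_{j=1}^n g(a_j,\mu_j)-\inf_a\sum_{j=1}^n g(a,\mu_j)\le R(n)\qquad\text{for all }n\text{ and all }\mu_1,\dots,\mu_n .$$

**Definition 2 (Threshold system).** A threshold system consists of functions $g_0,\dots,g_m:\mathcal A\times\mathcal Y\to[-1,1]$ with $g_0\ge0$ and $g_m\equiv0$, and a learner with regret $R$ for each $g_k$, $k<m$. For $S\subseteq[T]$, define
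$$V_k(S)\triangleq\inf_{a\in\mathcal A}\sum_{t\in S}g_k(a,y_t).$$

The main example is a Bayes risk $\Gamma(F)=\inf_a\ell(a,F)$, with $g_k$ proportional to $\ell-v_k$ for $k<m$. Then $V_k(S)$ has the sign of $\Gamma(\hat F_S)-v_k$.

### 3.2 Level Selection

Level $k$ maintains an action $a_k$ and two nonnegative *queues* $Q_k^-$ and $Q_k^+$. The action $a_m$ is fixed arbitrarily. When round $t$ is assigned to level $k$, we update
$$Q_k^-\leftarrow\big(Q_k^--g_k(a_k,y_t)\big)_+,\qquad Q_k^+\leftarrow\big(Q_k^++g_{k+1}(a_{k+1},y_t)\big)_+ .\tag{1}$$
Queues start at zero. By Definition 2, $Q_0^-$ and $Q_{m-1}^+$ remain zero.

The level is drawn from a distribution $\pi$ that satisfies
$$\pi_kQ_k^+=\pi_{k+1}Q_{k+1}^-\qquad(0\le k\le m-2).\tag{2}$$
To construct it, let $k^\star$ be the smallest index with $Q^+_{k^\star}=0$. Set $\pi_{k^\star}=1$ and $\pi_k=0$ for $k>k^\star$. Solve (2) downward for $k<k^\star$, and normalize.

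This rule combines the flow-balance principle of Foster and Vohra (1998) with the quadratic queue potential of Tassiulas and Ephremides (1992).

### 3.3 Cutting Rule

Each level $k$ has one *open* segment $O_k$, which is either marked or unmarked. To *close* it is to set it aside permanently and replace it with an empty, unmarked segment.

Let $J\triangleq\lfloor T/b\rfloor+1$. If $j$ segments of level $k$ have been closed, the forecast value of $O_k$ is $v_k+j/(mJ)$. Appendix A shows that $j<J$, so distinct segments have distinct values.

Independently of the segments, the rounds of each level are grouped into consecutive *batches* of size $b$.

> **Algorithm 1: Mix-and-Cut**
>
> Initially, all segments and batches are empty, no segment is marked, and $a_k$ is the first action of learner $k$. In round $t$:
>
> 1. Draw $k\sim\pi$, announce the forecast value of $O_k$, and observe $y_t$.
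> 2. Add $t$ to $O_k$ and to the current batch of level $k$. Apply (1).
> 3. If $O_k$ is marked and $V_k(O_k)\ge0$, close it.
> 4. If the batch of level $k$ now has $b$ rounds:
>    - (a) If a level-$k$ segment has been closed since Step 4(a) was last run at level $k$ (or since the start), restart learner $k$. Otherwise, give it the empirical law of the batch. Set $a_k$ to the learner's current action and begin a new batch.
>    - (b) If $k\ge1$, *retire* $Q_{k-1}^+$ and replace it with a new queue at zero. If also $O_{k-1}\ne\emptyset$, mark $O_{k-1}$, and close it if $V_{k-1}(O_{k-1})\ge0$.

**Discussion.** While a segment is unmarked, the frozen action $a_{k+1}$ bounds its risk from above. Once that action may have changed, the segment is marked, and it is closed as soon as its risk reaches $v_k$. Learners act, and restart, only at the ends of their own batches. Hence there are at most $T/b$ changes of action over all levels.

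## 4 ERROR ANALYSIS

We split the error into a deficit and an excess. With $k=k(S)$ denoting the level of a segment $S$, define
$$\mathrm{Def}\triangleq\sum_S\big(-V_k(S)\big)_+,\qquad \mathrm{Exc}\triangleq\sum_S\big(\min\{V_k(S),V_{k+1}(S)\}\big)_+ .$$
The sums run over all nonempty segments, open or closed, after round $T$.

**Theorem 1 (Mix-and-Cut, $(m,b)$-dependent).** *For every threshold system, Algorithm 1 uses at most $M\triangleq m+T/b$ distinct forecasts. Against every strategy of nature,*
$$\mathbb E[\mathrm{Def}]\le\sqrt{2mT}+mb\Big[R\Big(\frac T{mb}\Big)+3\Big],\qquad \mathbb E[\mathrm{Exc}]\le\frac Tb+\sqrt{2MT}.$$

**Proof sketch.** Equation (2) cancels the first-order change in the sum of squared queues, whatever the outcome. Closed segments have no deficit, so regret is paid only on the $m$ segments still open at the end. The excess of a segment is bounded either by $1$ or by a queue that no other segment uses.

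**Theorem 2 (Bayes risks, $m$-dependent).** *Let $\Gamma(F)=\inf_a\ell(a,F)\in[0,1]$, where $0\le\ell\le B$ and $B\ge1$. Suppose that $\ell/B$ has a learner with regret $R$. For every integer $1\le m\le T^{1/3}$, there is a forecaster with at most $2T/m^2$ distinct forecasts and*
$$\mathbb E\big[\widehat{\mathrm{Cal}}\big]\le B\Big[\frac{6T}m+m^3\Big(R\Big(\frac T{m^3}\Big)+3\Big)\Big].$$

**Choosing the parameters.** Square-root regret calls for $m\approx T^{1/5}$, and logarithmic regret for $m\approx(T/\log T)^{1/4}$. Quasi-concave properties require a different loss at each threshold and longer batches. These choices give the main result.

**Theorem 3 (Polynomial rates).** *In each case below, there is a forecaster with $O(T^{3/5})$ distinct forecasts for which both $\mathbb E[\mathrm{Cal}]$ and $\mathbb E[\widehat{\mathrm{Cal}}]$ obey the stated bound against every strategy of nature. The implied constants are absolute.*

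1. *If $\Gamma$ is concave and $L$-Lipschitz, the bound is $O(LT^{4/5})$.*
2. *If $\Gamma$ is quasi-concave and $L$-Lipschitz, the bound is $O(LT^{6/7})$.*
3. *If $\Gamma=\Gamma_h$, $h$ is concave, and both $h$ and $h'$ are $L$-Lipschitz, the bound is $O(LT^{3/4}\log^{1/4}T)$.*
4. *If $\Gamma=\Gamma_h$, $h$ is concave, and $|h(u)-h(u')|\le L|u-u'|^q$ for some $q\in(0,1]$, the bound is $O(LT^{1-q/5})$.*

*Here $L\ge1$. The same bounds hold with "convex" in place of "concave".*

**Bounds for important cases.** Besides Table 1, part 1 covers the Gini impurity and the Bayes error of a label distribution on any countable alphabet, with no dependence on its size. Part 2 covers the Gini coefficient of outcomes bounded away from zero.

Theorem 2 also applies to the loss of the best of $N$ experts, with losses in $[0,1]$ and $3\le N\le e^T$. Exponential weights and $m=\lfloor(T/\log N)^{1/5}\rfloor$ give $\mathbb E[\widehat{\mathrm{Cal}}]=O(T^{4/5}\log^{1/5}N)$.

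**Multicalibration.** Now suppose that a context $\omega_t$ is shown before each forecast, and that $\mathcal G$ is a known finite family of sets of contexts, called groups. With $S_{p,X}\triangleq\{t\in S_p:\omega_t\in X\}$, let
$$\mathrm{MCal}\triangleq\max_{X\in\mathcal G}\sum_p|S_{p,X}|\,\big|\Gamma_h(\bar F_{S_{p,X}})-p\big|,$$
where empty sets contribute zero. A single cut can no longer serve all groups, and the number of quantiles becomes a real obstruction.

**Theorem 4 (Multicalibration dichotomy).** *Let $h$ be a concave Lipschitz distortion function.*

1. *If $h$ is piecewise linear with $r<\infty$ interior knots, then for every $\mathcal G$ some forecaster guarantees*
$$\mathbb E[\mathrm{MCal}]=O_h\Big(T^{1-\frac1{r+3}}\sqrt{\log T}+\sqrt{T\log|\mathcal G|}\Big).$$
2. *Otherwise, for every $\gamma>0$ and all sufficiently large $T$, there are a family of at most $T^\gamma$ groups and an oblivious nature against which every forecaster has $\mathbb E[\mathrm{MCal}]\ge T^{1-\gamma}$.*
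3. *For the Gini deviation, $O(\log T)$ groups suffice to force $\mathbb E[\mathrm{MCal}]=\Omega(T/\log^3T)$.*

**Relation to earlier work.** The closest work is that of Noarov and Roth (2023). They characterize when the truthful predictor is calibrated, and they multicalibrate a Bayes risk jointly with its minimizer. Theorem 3 is consistent with their characterization because our forecaster need not report $\Gamma(F_t)$. To our knowledge, it gives the first polynomial rate for a riskmetric that depends on infinitely many quantiles. For the variance or a single CVaR, joint calibration is already at least as fast, up to logarithmic factors.

Part 1 of Theorem 4 is an application of the multi-objective method of Lee et al. (2022), included to complete the dichotomy. Collina et al. (2026) and Lu et al. (2026) prove multicalibration lower bounds for elicitable properties and for vectors of conditionally elicitable properties, respectively. Parts 2 and 3 apply even though only the scalar risk is tested. Concavity across time scales was used by Qiao and Valiant (2019) to predict a statistic on one chosen window. Here the guarantee must cover all rounds.

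**Limits of the guarantee.** As in the standard definition of calibration, we condition on the exact forecast. Mix-and-Cut relies on this, since it gives nearby values, of $O(\log T)$ bits each, to different segments. Such reliance is unavoidable: no calibrated forecaster for the Gini deviation stays calibrated when nearby values are pooled.

We also do not claim that the exponents in Theorem 3 are optimal. For nonzero concave Lipschitz $h$, the lower bound we have is $\Omega(T^{0.543})$, inherited from binary calibration. Appendix D justifies this bound and the statement about pooling.

## 5 CONCLUDING REMARKS

Calibrating a concave risk does not require calibrating the statistics from which it is computed. The increase of the risk under mixing, which defeats the truthful predictor, also lets a forecaster bring each pool to its announced value. This yields polynomial rates regardless of elicitation complexity. Under multicalibration, by contrast, finitely many quantiles are necessary and sufficient within the concave Lipschitz distortion family.

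Two questions remain open: the optimal exponent, and whether polynomial rates extend to Lipschitz properties that are neither quasi-concave nor quasi-convex.

## A Analysis of Mix-and-Cut (Theorem 1)

### A.1 Number of Segments

Step 4 is run at most $\lfloor T/b\rfloor$ times. Each run marks at most one segment and retires at most one queue. Only marked segments are closed, so at most $\lfloor T/b\rfloor=J-1$ segments are closed in total.

Consequently, there are at most $M$ nonempty segments, and at most $M$ queues of type $Q^+$, current or retired. The forecast values of distinct segments are distinct, and those of level $k$ lie in $[v_k,v_{k+1})$. The nonempty sets $S_p$ are therefore exactly the nonempty segments.

### A.2 Upper Bound on the Queues

**Lemma 1.** *After round $T$, the expected sum of the queues $Q_k^-$ is at most $\sqrt{2mT}$. The expected sum of all current and retired queues of type $Q^+$ is at most $\sqrt{2MT}$.*

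*Proof.* Let $\Phi_t$ be the sum of the squares of all current and retired queues after round $t$. Retiring a queue does not change this sum.

Condition on the past, $F_t$, and $y_t$. The level of round $t$ still has law $\pi$. Write $x_k\triangleq g_k(a_k,y_t)\in[-1,1]$, using the actions at the start of the round. Since $(Q+x)_+^2\le Q^2+2Qx+1$ for $|x|\le1$, the conditional expectation of $\Phi_t-\Phi_{t-1}$ is at most
$$2+2\sum_{k=0}^{m-1}\pi_k\big(Q_k^+x_{k+1}-Q_k^-x_k\big)=2+2\sum_{k=0}^{m-2}\big(\pi_kQ_k^+-\pi_{k+1}Q_{k+1}^-\big)x_{k+1}=2 .$$
The first equality uses $Q_0^-=Q_{m-1}^+=0$, and the second uses (2).

Thus $\mathbb E\Phi_T\le2T$. A sum of at most $n$ queues is at most $\sqrt{n\Phi_T}$, and Jensen's inequality completes the proof. ∎

We will use the *suffix property*: a queue updated by $Q\leftarrow(Q+x)_+$ is at least the sum of any suffix of its increments. This holds because $Q\ge0$ and $(Q+x)_+\ge Q+x$.

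### A.3 Upper Bound on the Excess

Steps 3 and 4(b) ensure that
$$\text{at the end of every round, each marked open segment }O_k\text{ has }V_k(O_k)<0.\tag{3}$$
Let $S$ be a nonempty segment of level $k$. There are three cases.

- **$S$ is open and marked after round $T$.** By (3), it contributes nothing to $\mathrm{Exc}$.
- **$S$ was closed in Step 3 of round $t$.** It was marked in an earlier round, so $V_k(S\setminus\{t\})<0$ by (3). Since $g_k\le1$, we have $V_k(S)\le1$. There are at most $T/b$ such segments.
- **$S$ was closed in Step 4(b), or is open and unmarked after round $T$.** In the first situation, (3) shows that $S$ was unmarked just before that step. In both situations, Step 4 was not run at level $k+1$ between the first round of $S$ and the moment in question, since that would have marked $S$.

In the third case, $a_{k+1}$ equals a single action $a$ on all rounds of $S$. These rounds supply a suffix of the increments of a single queue $Q_k^+$. Hence
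$$V_{k+1}(S)\le\sum_{t\in S}g_{k+1}(a,y_t)\le Q_k^+,$$
where the queue is evaluated at its retirement or after round $T$, respectively. Each queue is charged only by the segment of its level that is open at that moment.

Summing over segments and applying Lemma 1 gives $\mathbb E[\mathrm{Exc}]\le T/b+\sqrt{2MT}$.

### A.4 Upper Bound on the Deficit

Closed segments have $V_k\ge0$. It remains to consider the final open segment $O$ of each level $k$. Let $T_k$ be the number of rounds assigned to this level.

The segment $O$ consists of all level-$k$ rounds after the last closure at level $k$. If Step 4(a) is not run at level $k$ after that closure, then $|O|<b$ and $-V_k(O)\le b$.

Otherwise, the first such run restarts the learner, and no later run does. We can then split $O$ into three consecutive parts:

- a part $O'$ of at most $b$ rounds, played before the restart;
- a part $I$ made of $n\le T_k/b$ complete batches;
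- a part $O''$ of fewer than $b$ rounds.

If level $k$ never had a closure, the same split holds with $O'=\emptyset$.

The actions used on the batches of $I$ are the first $n$ actions of a fresh learner that receives these batches. Writing $a_{k,t}$ for the action in round $t$, we obtain
$$
\begin{aligned}
V_k(O)&\ge V_k(I)-2b\\
&\ge\sum_{t\in I}g_k(a_{k,t},y_t)-bR(n)-2b\\
&\ge\sum_{t\in I\cup O''}g_k(a_{k,t},y_t)-bR(n)-3b\\
&\ge-Q_k^--b\big[R(T_k/b)+3\big].
\end{aligned}
$$
The first and third lines use $|g_k|\le1$. The second is the regret guarantee multiplied by $b$. The last uses the suffix property and the monotonicity of $R$. The resulting bound also covers the case $|O|<b$.

By concavity, $\sum_kR(T_k/b)\le mR(T/(mb))$. Summing over $k$ and applying Lemma 1 completes the proof of Theorem 1. ∎

## B Calibration Rates (Theorems 2 and 3)

### B.1 Proof of Theorem 2

Set $g_k=(\ell-v_k)/B$ for $k<m$, $g_m\equiv0$, and $b=m^2$. This is a threshold system, and $BV_k(S)=|S|(\Gamma(\hat F_S)-v_k)$ for $k<m$.

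Consider a segment $S$ of level $k$, with forecast $p\in[v_k,v_{k+1})$. If $\Gamma(\hat F_S)>v_{k+1}$, then $k+1<m$ and $V_k(S)\ge V_{k+1}(S)>0$. In all cases, therefore,
$$|S|\,|\Gamma(\hat F_S)-p|\le\frac{|S|}m+B\big(-V_k(S)\big)_++B\big(\min\{V_k(S),V_{k+1}(S)\}\big)_+ .$$
Summing gives $\widehat{\mathrm{Cal}}\le T/m+B(\mathrm{Def}+\mathrm{Exc})$.

Since $m^3\le T$, we have $M\le2T/m^2$, $\sqrt{2mT}\le\sqrt2\,T/m$, and $\sqrt{2MT}\le2T/m$. Also $T/b\le T/m$. Theorem 1 now gives the claim. ∎

### B.2 Auxiliary Results

**Lemma 2.** *If $\Gamma$ is $L$-Lipschitz, Algorithm 1 satisfies $\mathbb E[\mathrm{Cal}]\le\mathbb E[\widehat{\mathrm{Cal}}]+L\sqrt{MT}$.*

*Proof.* For each of the $mJ$ possible forecasts $p$, let
$$W_p\triangleq\sum_t\mathbf 1\{p_t=p\}\big(\varphi(y_t)-z(F_t)\big).$$
Definition 1 gives $\mathrm{Cal}\le\widehat{\mathrm{Cal}}+L\sum_p\|W_p\|$. The summands of $W_p$ are martingale differences, because $p_t$ and $y_t$ are conditionally independent. Hence
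$$\sum_p\mathbb E\|W_p\|^2=\sum_t\mathbb E\|\varphi(y_t)-z(F_t)\|^2\le T.$$
At most $M$ of the vectors $W_p$ are nonzero. The Cauchy–Schwarz and Jensen inequalities finish the proof. ∎

We use the standard guarantee for projected online gradient descent (Hazan, 2016, Theorem 3.1), whose proof holds in any Hilbert space. For convex $K$-Lipschitz losses on a closed convex set of diameter $D$, the step sizes $D/(K\sqrt j)$ give regret at most $\frac32KD\sqrt n$ for every $n$.

Below, $Z\triangleq\{z(F):F\text{ is a law on }\mathcal Y\}$. This is a convex subset of the unit ball that contains every $\varphi(y)$. By Definition 1, $\Gamma(F)=G(z(F))$ for an $L$-Lipschitz function $G:Z\to[0,1]$. The function $G$ is concave or quasi-concave whenever $\Gamma$ is.

### B.3 Concave Properties (Part 1)

For $\|a\|\le L$, define
$$\ell(a,y)\triangleq\langle a,\varphi(y)\rangle+\sup_{w\in Z}\big[G(w)-\langle a,w\rangle\big].$$
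Taking $w=z(F)$ shows that $\ell(a,F)\ge\Gamma(F)$. In particular, $0\le\ell\le1+2L\le3L$.

The function $z\mapsto\sup_{w\in Z}[G(w)-L\|z-w\|]$ is a concave $L$-Lipschitz extension of $G$ to the whole space. A supergradient $a$ of this extension at $z(F)$ has norm at most $L$ and satisfies $\ell(a,F)=\Gamma(F)$. Thus $\Gamma$ is the Bayes risk of $\ell$.

Each $\ell(\cdot,F)$ is convex and $2$-Lipschitz, and the action set has diameter $2L$. Gradient descent therefore has regret at most $6L\sqrt n$.

Apply Theorem 2 with $B=3L$, $R(n)=2\sqrt n$, and $m=\lfloor T^{1/5}\rfloor$. Since $m^5\le T$, we get $\mathbb E[\widehat{\mathrm{Cal}}]\le33LT/m$. Lemma 2 adds at most $2LT/m$. Both errors are at most $70LT^{4/5}$, and at most $8T^{3/5}$ forecasts are used. ∎

### B.4 Quasi-concave Properties (Part 2)

Let $\eta\triangleq1/(2Lm)$ and $Z_k\triangleq\{w\in Z:G(w)\ge v_k\}$. Each $Z_k$ is convex. For $k<m$ and $\|a\|\le1$, set
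$$g_k(a,y)\triangleq\frac13\Big[\eta+\langle a,\varphi(y)\rangle-\inf_{w\in Z_k}\langle a,w\rangle\Big]$$
if $Z_k\ne\emptyset$, and set $g_k\equiv-1$ otherwise. Let $g_m\equiv0$.

Then $|g_k|\le1$, and $g_0\ge0$ because $\varphi(y)\in Z_0=Z$. The losses are convex and $\frac23$-Lipschitz in $a$, so we may take $R(n)=2\sqrt n$. For $k<m$ and $Z_k\neq\emptyset$, the dual formula for the distance to a convex set gives
$$V_k(S)=\frac{|S|}3\big[\eta-\mathrm{dist}(z_S,Z_k)\big],\qquad z_S\triangleq z(\hat F_S).\tag{4}$$

Consider a segment $S$ of level $k$ with forecast $p$.

- **Overestimation.** If $Z_k\ne\emptyset$, then $v_k-G(z_S)\le L\,\mathrm{dist}(z_S,Z_k)$. By (4),
$$|S|\big(p-G(z_S)\big)\le\frac{2|S|}m+3L\big(-V_k(S)\big)_+.$$
If $Z_k=\emptyset$, this inequality holds because $V_k(S)=-|S|$.
- **Underestimation.** If $G(z_S)\le v_{k+1}$, then $G(z_S)-p\le1/m$. Otherwise, $k+1<m$ and $z_S\in Z_k\cap Z_{k+1}$. By (4), $V_k(S)=V_{k+1}(S)=|S|/(6Lm)$. Hence
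$$|S|\big(G(z_S)-p\big)\le|S|=6Lm\min\{V_k(S),V_{k+1}(S)\}.$$

It follows that $\widehat{\mathrm{Cal}}\le2T/m+3L\,\mathrm{Def}+6Lm\,\mathrm{Exc}$.

Choose $m=\lfloor T^{1/7}\rfloor$ and $b=m^4$, so that $M\le2T/m^4=O(T^{3/7})$. Theorem 1 gives $\mathbb E[\mathrm{Def}]\le7T/m$ and $\mathbb E[\mathrm{Exc}]\le3T/m^2$. Together with Lemma 2, both errors are $O(LT/m)=O(LT^{6/7})$. ∎

### B.5 Smooth Distortions (Part 3)

Use $\varphi(y)=\mathbf 1\{y>\cdot\}$, so that $Z$ is the set of survival functions and $G(z)=\int_0^1h(z(x))\,\mathrm dx$. For $a,z\in Z$, let
$$\ell(a,z)\triangleq\int_0^1\Big[h(a(x))+h'(a(x))\big(z(x)-a(x)\big)\Big]\mathrm dx .$$
This expression is affine in $z$, so it is the expected loss associated with $\ell(a,y)\triangleq\ell(a,\varphi(y))$. Concavity and smoothness give
$$0\le\ell(a,z)-G(z)\le\tfrac L2\|z-a\|^2 .\tag{5}$$
Thus $\Gamma_h$ is the Bayes risk of $\ell$, and $0\le\ell\le2L$.

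Given $z_1,z_2,\ldots\in Z$, let $\bar z_j$ be the average of the first $j$ terms, with $\bar z_0\in Z$ arbitrary. The learner plays $a_j=\bar z_{j-1}$. Since $\|\bar z_j-\bar z_{j-1}\|\le1/j$, affinity and (5) yield
$$(j-1)G(\bar z_{j-1})+\ell(a_j,z_j)=j\,\ell(a_j,\bar z_j)\le jG(\bar z_j)+\frac L{2j}.$$
Summing over $j\le n$ bounds the regret by $\frac L2(1+\log n)\le2L\log(1+n)$.

Apply Theorem 2 with $B=2L$, $R(n)=\log(1+n)$, and $m=\lfloor(T/\log T)^{1/4}\rfloor$, followed by Lemma 2. Both errors are $O(LT^{3/4}\log^{1/4}T)$, and $O(\sqrt{T\log T})$ forecasts are used. ∎

### B.6 Hölder Distortions (Part 4) and Convex Properties

Let $\delta\triangleq1/\lceil T^{1/5}\rceil$, and let $\tilde h$ interpolate $h$ linearly between multiples of $\delta$. Then $\tilde h$ is concave and $L\delta^{q-1}$-Lipschitz, and $|h-\tilde h|\le L\delta^q$.

Run the forecaster of part 1 for $\Gamma_{\tilde h}$. Its expected errors for $\Gamma_h$ are at most
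$$L\delta^qT+70L\delta^{q-1}T^{4/5}=O(LT^{1-q/5}).$$

For a convex or quasi-convex property, run the forecaster for $1-\Gamma$ and report $1-p_t$. For distortions, $1-\Gamma_h=\Gamma_{1-h}$, and none of the preceding arguments uses $h(0)=0$. ∎

## C Multicalibration (Theorem 4)

### C.1 Piecewise Linear Distortions (Part 1)

In this subsection, $C$ denotes constants that depend only on $h$. Write $h(u)=\sigma u+\sum_{i=1}^rw_i\min\{u,u_i\}$ with $w_i>0$. Survival functions are nonincreasing, which gives the representation of Rockafellar and Uryasev (2000):
$$\Gamma_h(F)=\min_{a\in[0,1]^r}\ell(a,F),\qquad \ell(a,y)\triangleq\sigma y+\sum_{i=1}^rw_i\big[u_ia_i+(y-a_i)_+\big].$$
The loss is bounded and Lipschitz in $a$.

Let $\Lambda\triangleq\{0,1/m,\dots,1\}$. A *cell* is a pair $e=(a,v)\in\Lambda^r\times\Lambda$. Give the $N=(m+1)^{r+1}$ cells distinct forecast values in $[0,1]$, each within $1/m$ of its $v$.

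A *test* consists of a group $X$ and, for every cell $e=(a,v)$, a function $f_e$. This function is either $\ell(a,\cdot)-v$, or $v-\ell(a',\cdot)$ for some $a'\in\Lambda^r$. When cell $e_t$ is played, the test receives payoff $\mathbf 1\{\omega_t\in X\}f_{e_t}(y_t)$. The logarithm of the number of tests is at most $K\triangleq\log|\mathcal G|+N\log N$.

Run exponential weights over the tests. For any law $F$, choose $a$ nearest to a minimizer and $v$ nearest to $\Gamma_h(F)$. At this cell, every test has expected payoff at most $C/m$. By the minimax theorem, some distribution over cells keeps the weighted payoff at most $C/m$ for every outcome. Draw $e_t$ from that distribution.

The regret bound of exponential weights shows that the largest cumulative payoff has expectation at most $CT/m+C\sqrt{TK}$. Replacing $f_{e_t}(y_t)$ by $f_{e_t}(F_t)$ adds at most $C\sqrt{TK}$, by the Azuma–Hoeffding inequality and a union bound.

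For any law $F$ and any cell $(a,v)$,
$$|\Gamma_h(F)-v|\le\max\Big\{\ell(a,F)-v,\ \max_{a'\in\Lambda^r}\big[v-\ell(a',F)\big]\Big\}+\frac Cm .$$
Apply this inequality to the pooled law of each cell within a group. The maximizing choices form a test, so $\mathbb E[\mathrm{MCal}]\le CT/m+C\sqrt{TK}$. Taking $m=\lceil T^{1/(r+3)}\rceil$ proves part 1. ∎

### C.2 A Family of Hard Laws

Let $\rho\triangleq-h''$, viewed as a nonnegative measure on $(0,1)$. Suppose that $h$ is not piecewise linear with finitely many knots. Then $\rho$ has infinite support.

Fix an integer $s$ and distinct points $u_1,\dots,u_s\in(0,1)$ in the support. Choose $\delta>0$ so that the intervals $I_i\triangleq[u_i-4\delta,u_i+4\delta]$ lie in $(0,1)$ and have disjoint interiors. Let $\psi_i$ equal $\delta$ on $[u_i-2\delta,u_i+2\delta]$, vanish outside $I_i$, and be linear in between.

The function $h$ is concave, nonnegative, and not identically zero, with $h(0)=0$. Hence $h'\ge\kappa_0>0$ almost everywhere on some interval $I_0=[0,u_0]$ to the left of all the $I_i$. Let $\psi_0$ be the tent function on $I_0$ with slopes $\pm\frac12$.

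For $\theta=(\theta_0,\dots,\theta_s)\in[0,1]^{s+1}$, let $F_\theta$ be the law of $y$ for which $1-y$ has distribution function
$$u\mapsto u+\sum_{i=0}^s\theta_i\psi_i(u).$$
Its density lies in $[\frac12,\frac32]$, and mixing such laws averages their parameters. Moreover,
$$\Gamma_h(F_\theta)=\text{const}+\sum_{i=0}^sH_i(\theta_i),\qquad H_i(x)\triangleq\int_{I_i}h\big(u+x\psi_i(u)\big)\,\mathrm du .$$
Every $H_i$ is concave. We need two further facts.

- The map $u\mapsto u+x\psi_0(u)$ sends $I_0$ to itself. Hence $H_0$ increases at rate at least $\kappa\triangleq\kappa_0\int\psi_0>0$.
- For $i\ge1$, the contribution of $[u_i-2\delta,u_i+2\delta]$ to $H_i$ has a Lipschitz derivative. For almost every $x\in[0,1]$, its second derivative is
$$\delta^2\big[h'(u_i+2\delta+\delta x)-h'(u_i-2\delta+\delta x)\big]\le-\lambda,$$
where $\lambda\triangleq\delta^2\min_i\rho\big((u_i-\delta,u_i+\delta)\big)>0$. The remaining contribution is concave, so $H_i$ is $\lambda$-strongly concave.

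**Lemma 3.** *Let $\omega_1,\dots,\omega_T\in\{0,1/n,\dots,1\}^s$ have pairwise Euclidean distances at least $d$. Let $\mathcal G$ consist of the whole context space and the $s(n+1)$ sets $\{\omega:\omega(i)=j/n\}$. Suppose that nature draws independent fair bits $\xi_t$ and plays $F_t=F_{(\xi_t,\omega_t)}$. Then every forecaster satisfies*
$$\mathbb E[\mathrm{MCal}]\ge T\min\Big\{\frac\kappa6,\ \frac{\lambda d^2}{8s(n+2)}\Big\}.$$

*Proof.* Let $P$ be the number of distinct forecasts.

*Many forecasts are costly.* Condition on all outcomes and forecasts. The bits remain independent. The likelihood ratio of $y_t$ under $\xi_t=1$ and $\xi_t=0$ lies in $[\frac12,\frac32]$, so each value of each bit has conditional probability at least $1/3$.

Fix a nonempty $S_p$, and condition further on all of its bits but one. The two possible values of $|S_p|\Gamma_h(\bar F_{S_p})$ differ by at least $\kappa$. The expected error of $S_p$ is thus at least $\kappa/3$. Using the group of all contexts, we obtain
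$$\mathbb E[\mathrm{MCal}]\ge\tfrac\kappa3\,\mathbb E[P].\tag{6}$$

*Few forecasts are costly.* Fix $S=S_p$ and a coordinate $i\in[s]$. Partition $S$ into nonempty sets $S^j$ according to the value of $\omega_t(i)$, and let $\bar\omega_S$ be the average context on $S$. Strong concavity of $H_i$ and concavity of the other terms give
$$|S|\big(\Gamma_h(\bar F_S)-p\big)-\sum_j|S^j|\big(\Gamma_h(\bar F_{S^j})-p\big)\ge\frac\lambda2\sum_{t\in S}\big(\omega_t(i)-\bar\omega_S(i)\big)^2 .$$
Summed over $p$, the left side is at most $(n+2)\mathrm{MCal}$. In addition,
$$\sum_{t\in S}\|\omega_t-\bar\omega_S\|^2=\frac1{|S|}\sum_{\substack{t,t'\in S\\t<t'}}\|\omega_t-\omega_{t'}\|^2\ge\frac{(|S|-1)d^2}2 .$$
Summing over $p$ and $i$ therefore yields
$$s(n+2)\,\mathrm{MCal}\ge\tfrac14\lambda d^2\,(T-P).\tag{7}$$
Use (6) if $\mathbb E[P]\ge T/2$, and use (7) otherwise. ∎

### C.3 Proofs of Parts 2 and 3

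For part 2, fix an integer $s>3/\gamma$ and set $n=\lceil T^{1/s}\rceil$. Take any $T$ distinct grid points as contexts, so that $d=1/n$ is admissible. The constants $\kappa$ and $\lambda$ do not depend on $T$. Lemma 3 gives error $\Omega_{h,s}(T^{1-3/s})$ with $O_s(T^{1/s})$ groups, which proves the claim for all large $T$.

For part 3, $\rho$ is twice Lebesgue measure. Take $u_0=1/4$ and $\kappa_0=1/2$. Let $s=\lceil8\log T\rceil$, and tile $[\frac14,\frac34]$ with $I_1,\dots,I_s$. Then $\delta=1/(16s)$ and $\lambda=4\delta^3$.

By Hoeffding's inequality, a Hamming ball of radius $s/4$ contains at most a fraction $e^{-s/8}\le1/T$ of $\{0,1\}^s$. Greedy packing therefore provides $T$ binary contexts with $d^2=s/4$. Lemma 3 with $n=1$ gives error $\Omega(T/s^3)=\Omega(T/\log^3T)$ with $2s+1$ groups. ∎

## D Limits of the Guarantee

**Pooling nearby forecasts.** Suppose that a forecaster guarantees $\mathbb E[\mathrm{Cal}]\le\varepsilon T$ for the Gini deviation. Let $T$ be even and $\delta\in(0,1)$.

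If nature always plays the point mass at $0$, then $\mathrm{Cal}=\sum_tp_t$. So, in expectation, at most $\varepsilon T/\delta$ of the first $T/2$ forecasts exceed $\delta$. This remains true if nature switches to the point mass at $1$ for the second half.

On that sequence, $|S|\Gamma_h(\bar F_S)$ is at most the number of zeros in $S$. Summing over the sets $S_p$ with $p>\delta$ gives
$$\delta\,\mathbb E\,|\{t:p_t>\delta\}|\le\varepsilon T+\varepsilon T/\delta.$$
When $\varepsilon/\delta^2\to0$, the forecasts in $[0,\delta]$ therefore cover all but a vanishing fraction of the rounds. Their pooled Gini deviation tends to $1/4$, however small $\delta$ is.

**A lower bound from binary calibration.** Let $h$ be a nonzero concave Lipschitz distortion function, with $h'\ge\kappa_0>0$ almost everywhere on $[0,u_0]$. Given binary outcomes $\beta_t$, run a forecaster for $\Gamma_h$ on simulated outcomes from $F_t=\mathrm{Bern}(u_0\beta_t)$. Then $\Gamma_h(\bar F_S)=h(u_0\bar\beta_S)$, where $\bar\beta_S$ is the average of the $\beta_t$ on $S$.

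Convert each forecast $p$ into $h^{-1}(\min\{p,h(u_0)\})/u_0$, with the inverse taken on $[0,u_0]$. Merging sets cannot increase the calibration error of a mean. The converted forecasts thus have binary calibration error at most $\mathrm{Cal}/(\kappa_0u_0)$.

Dagan et al. (2025) show that every binary forecaster can be forced to incur expected calibration error $\Omega(T^{0.543})$. Hence every forecaster for $\Gamma_h$ can be forced to incur $\mathbb E[\mathrm{Cal}]=\Omega_h(T^{0.543})$.
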